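# Policy Iteration With Resampled and Reused Batches: Tight Horizon Dependence and a Phase Transition in Finite MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Deep approximate policy iteration (DAPI) with the minimax average Bellman error loss draws a new batch in every iteration, and its error bound carries the factor $H^2$, where $H=1/(1-\gamma)$. We determine how far this factor can be reduced when each batch serves for $L$ iterations. We study finite Markov decision processes (MDPs) with deterministic rewards in $[0,1]$, networks that represent every table, exact optimization, and $N$ independent transitions per state-action pair in each batch.**

**If $L\le H$ and $N$ exceeds $H^3/L$ by a logarithmic factor, the worst-case error after enough iterations is $H^{5/2}/(L\sqrt N)$ up to logarithms. The lower bound holds even when the algorithm starts from $Q^*$. Below this threshold, the worst-case error jumps to order $H$. We prove this with a three-action MDP on which policy iteration overfits every batch, provided that $L/H$ is small and that $L$ and $N/H$ are at least logarithmic in the number of batches.**

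**Consequently, with zero initialization, at most $H^2$ batches, $\varepsilon\ge1/H$, and $L/H$ and $\varepsilon/H$ below a small constant, accuracy $\varepsilon$ costs $H^4/L^2+H^6/(L^3\varepsilon^2)$ transitions per pair in the worst case, up to logarithms. The original algorithm thus needs $H^6/\varepsilon^2$, against the minimax value $H^3/\varepsilon^2$.**

***Index Terms*— Adaptive data analysis, approximate policy iteration, error propagation, lower bound, minimax loss, sample reuse.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$ | Effective horizon $1/(1-\gamma)$. |
| $Z$ | Number of state-action pairs. |
| $N$ | Transitions per pair in one batch. |
| $L$, $E$ | Iterations per batch and number of batches. |
| $J$ | $EL+1$, the index of the output policy. |
| $\Vert f\Vert$ | Supremum norm. |
| $c$, $C$ | Positive absolute constants that may change between statements. |

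## I. Introduction

Reinforcement learning seeks a good policy for a Markov decision process (MDP) from sampled transitions. Approximate policy iteration does so by alternating an estimated policy evaluation with a greedy improvement. Its classical analysis multiplies the Bellman residual of the evaluations by $H^2$ [2], [3], [4].

Kang et al. [1] study a deep version, DAPI, in which ReLU ResNets minimize the minimax average Bellman error of [5]. Their Proposition 1 and Theorem 4 contain the factor $H^2$. As in [6] and [7], their algorithm draws a new batch in every iteration, so the evaluated policy is independent of the data.

Existing lower bounds do not decide whether this algorithm really pays the factor $H^2$. The examples in [2] and [8] attain the classical bounds with errors chosen by an adversary. Statistical lower bounds are known for Q-learning [10]. Recently, they have also been proved for fitted Q-iteration with function approximation, with one batch and with fresh batches [9].

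On the positive side, solving one empirical MDP to high accuracy attains the minimax sample size $H^3/\varepsilon^2$ per pair, up to logarithms [11], [12], [13]. However, the guarantee of [12] multiplies the optimization error by $H$. With the usual rate $\gamma^L$, it becomes informative only after about $H\log H$ iterations on the same batch.

In this work, we analyze the range between these extremes. We let DAPI keep each batch for $L$ iterations, so that $L=1$ is the scheme of [1]. To isolate the horizon, we use finite MDPs, independent transitions, and networks with no approximation error. For $L\le cH$, the worst-case error after enough iterations is as follows. Logarithms are omitted, and Theorems 2–4 give the exact conditions.

| Batch size | Worst-case error | Cause |
|---|---|---|
| $N\gtrsim H^3/L$ | $H^{5/2}/(L\sqrt N)$ | The errors of $H/L$ batches add up. |
| $H\lesssim N\lesssim H^3/L$ | $H$ | Overfitting cancels the contraction. |

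Thus, independent errors do not average out, and reuse gains a factor of $L$ above the threshold. At the threshold, the worst-case error falls from order $H$ to order $H/\sqrt L$ while $N$ changes only by a logarithmic factor. We know of no earlier result that gives this dependence on $L$ or this transition.

Technically, the upper bound rests on two facts. First, each iteration reads the samples of a given state through only one number and one action. Second, the suboptimality of a policy is a discounted supermartingale along its own trajectories. Together, they make the overfitting error proportional to the current suboptimality. The lower bound for small batches shows that this feedback does occur.

Several ingredients come from earlier work. The upper bound combines the total variance method [11], the leave-one-state-out method [12], and description-length counting [14]. Our first lower bound drives the moving error of [2] and [8] with the selection bias known as the optimizer's curse [15]. Our second makes policy iteration carry out a version of the boosting attack on a holdout set [16]. Clocks and logic gates were built from policy iteration, for a different purpose, in [17].

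Section II gives the background, and Section III states the algorithm. Section IV contains the error analysis and the lower bounds. Section V derives the final bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Background

### A. Markov Decision Process

The MDP has a finite state space, a finite ordered set of actions at each state, a transition kernel $P$, deterministic rewards $r\in[0,1]$, and discount factor $\gamma$. Policies are deterministic and stationary. We write $V^\pi,Q^\pi$ for the value functions of $\pi$, $P_\pi$ for its transition matrix, and $\pi^*$ for an optimal policy. The suboptimality of $\pi$ is
$$\Gamma(\pi)=\|V^*-V^\pi\|,$$
and $\|Q^*-Q^\pi\|\le\gamma\Gamma(\pi)$.

A *batch* consists of $N$ next states for every pair, with all draws independent. It defines an empirical kernel $\widehat P$. Hats denote quantities of the MDP with this kernel.

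### B. ResNet With ReLU Activation

Identify the pairs with distinct points of $[0,1]^d$. Let $\mathcal G_1$ and $\mathcal G_2$ be the network classes for the value function and the test function.

*Assumption 1 (Capacity):* On these points, $\mathcal G_1$ realizes every function with values in $[0,H]$, and $\mathcal G_2$ realizes the indicator of every pair.

Sufficiently large ReLU ResNets satisfy this assumption. Project the points injectively onto a line, interpolate with one hidden layer of width $Z$, and set the residual branches to zero. Assumption 1 is in force throughout.

## III. Deep Approximate Policy Iteration With Batch Reuse

For a policy $\pi$ and a batch $\{(X_i,A_i,R_i,X_i')\}_{i=1}^{ZN}$, the empirical loss is
$$\widehat{\mathcal L}_\pi(Q,O)=\frac1{ZN}\sum_i O(X_i,A_i)\big[Q(X_i,A_i)-R_i-\gamma Q(X_i',\pi(X_i'))\big].$$
The evaluation step computes
$$Q_j\in\arg\min_{Q\in\mathcal G_1}\max_{O\in\mathcal G_2}|\widehat{\mathcal L}_{\pi_j}(Q,O)|.\tag{1}$$
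The next lemma is the policy evaluation form of an observation in [5].

*Lemma 1 (Exact Solution):* Every solution of (1) equals $\widehat Q^{\pi_j}$ on the state-action pairs.

**Algorithm 1** DAPI With $L$ Iterations per Batch

1. Input: $Q_0,N,L,E$. Set $J=EL+1$, and let $\pi_1$ be greedy for $Q_0$.
2. For $j=1,\dots,J-1$:
   - If $L$ divides $j-1$, replace the batch by a new independent one.
   - Compute $Q_j$ by (1), and let $\pi_{j+1}$ be greedy for $Q_j$.
3. Output: $\pi_J$.

Ties go to the first action. The $L$ iterations that share a batch form an *epoch*. By Lemma 1, an epoch is $L$ steps of exact policy iteration on one empirical MDP.

## IV. Error Analysis

For a given batch, let $\mathcal E(\pi)=\|\widehat V^\pi-V^\pi\|$.

*Proposition 1 (Error Propagation):* If an epoch starts with $\pi$ and produces $\pi'$, then
$$\Gamma(\pi')\le\gamma^L\Gamma(\pi)+2\mathcal E(\pi^*)+\mathcal E(\pi)+\mathcal E(\pi').$$

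The last term is the difficult one, because $\pi'$ depends on the batch.

### A. Statistical Error

For $\delta\in(0,1)$, put
$$\Lambda=\log\frac{4ZHNE}{\delta},\qquad\lambda=\frac{8\Lambda}{N},\qquad\sigma=\sqrt{\lambda H^3},\qquad\eta=\sqrt{\lambda HL}.$$

*Theorem 1:* Suppose that $\eta\le1/10$. With probability at least $1-\delta$, in every epoch,
$$\mathcal E(\tilde\pi)\le10\sigma+8\eta\,\Gamma(\tilde\pi)\qquad\text{for }\tilde\pi\in\{\pi^*,\pi,\pi'\},$$
where $\pi$ starts the epoch and $\pi'$ is its output.

*Remark 1:* For $L\le H$, an epoch removes a fraction of order $L/H$ of the suboptimality. It adds a fixed error of order $\sigma$ and a relative error of order $\eta$. The bound therefore contracts when $\eta\le cL/H$, that is, when $N\ge CH^3\Lambda/L$. The next two subsections show that both errors occur.

### B. Resampling Error

*Theorem 2:* Let $H\ge3$, $1\le L\le H$, and $N\ge1$. There is an MDP with at most $H^C$ pairs such that, for every $Q_0$ and every $E\ge H/L$, with probability at least $0.9$,
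$$\|Q^*-Q^{\pi_J}\|\ge c\min\left\{H,\ \frac{H^{5/2}}{L}\sqrt{\frac{\log H}{N}}\right\}.$$

The MDP depends on neither $Q_0$ nor $E$. Starting from $Q^*$ or running longer does not help.

*Remark 2:* Take $H$ large, $L=1$, $H\le E\le H^2$, and $N\ge H^3\log H$. In the MDP of Theorem 2, the residual $Q_j-\mathcal T^{\pi_j}Q_j$ under the true Bellman operator is zero at deterministic pairs. At every other pair, it is at most $H|\widehat p-p|$ in absolute value, for a binomial proportion $\widehat p$ with mean $p\le2/H$. By Bernstein's inequality and a union bound, all residuals are at most $C\sqrt{H\log H/N}$ with probability $0.9$. The final error is at least $cH^2$ times this quantity. Hence, in the supremum norm, the factor $H^2$ in error propagation is attained by the residuals that DAPI itself produces.

### C. Overfitting Error

*Theorem 3:* Suppose that
$$C\log(2E)\le L\le cH,\qquad CH\log(2E)\le N\le cH^3/L.$$
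There is an MDP with at most three actions per state and at most $CHJ$ pairs such that, for $Q_0=0$, with probability at least $0.9$,
$$\|Q^*-Q^{\pi_J}\|\ge H/3.$$
The same holds for every $Q_0$ whose greedy policy takes the first action at one designated state.

*Remark 3:* Exact policy iteration would have error at most $\gamma^{J-1}H$. Here $E$ may be exponentially large in $L$, and one initial mistake is passed on through all epochs without decay. The construction uses reward differences that are exponentially small in $L$, so it relies on solving (1) exactly.

## V. Nonasymptotic Error Bounds

Proposition 1 and Theorem 1 give an upper bound that matches Theorem 2 above the threshold of Theorem 3, up to logarithms.

*Theorem 4:* Let $1\le L\le H$ and $N\ge2^{15}H^3\Lambda/L$. For every MDP as in Section II and every $Q_0$, with probability at least $1-\delta$,
$$\|Q^*-Q^{\pi_J}\|\le C\,\frac{H^{5/2}}{L}\sqrt{\frac{\Lambda}{N}}+H\exp\left(-\frac{J-1}{4H}\right).$$

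*Theorem 5 (Sample Complexity):* There are absolute constants $c_0,C_0>0$ such that the following holds for $1\le L\le c_0H$ and $1/H\le\varepsilon\le c_0H$.

1. If $E=\lceil(4H/L)\log(2H/\varepsilon)\rceil$ and
$$N\ge C\Lambda\left(\frac{H^3}{L}+\frac{H^5}{L^2\varepsilon^2}\right),$$
then $\|Q^*-Q^{\pi_J}\|\le\varepsilon$ with probability at least $1-\delta$.
2. Let $Q_0=0$ and $E\le H^2$. If $\|Q^*-Q^{\pi_J}\|\le\varepsilon$ with probability at least $1/2$ on every MDP with at most $H^{C_0}$ pairs, then
$$E\ge\frac HL,\qquad N\ge c\left(\frac{H^3}{L}+\frac{H^5\log H}{L^2\varepsilon^2}\right).$$

*Remark 4:* In this range, the total number $EN$ of transitions per pair is, up to logarithms,
$$\frac{H^4}{L^2}+\frac{H^6}{L^3\varepsilon^2}.$$
One might expect resampling in every iteration to multiply the minimax cost by the number of iterations, which is about $H$. It multiplies it by $H^3$. At the other end, $L$ of order $H$ attains the minimax cost for $\varepsilon\le\sqrt H$.

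## VI. Conclusion

In finite MDPs with independent transitions, the quadratic horizon factor belongs to DAPI itself, and a sharper analysis cannot remove it. Reusing each batch for $L\le H$ iterations divides the worst-case error by $L$, up to logarithms, once the batch is large enough. Under the conditions of Theorem 3, batches smaller than $cH^3/L$ let the algorithm overfit enough to cancel its own progress.

Our results concern the horizon and do not address the nonparametric exponent or the concentration coefficient in [1]. Three questions remain open: whether the logarithmic gap at the threshold can be closed, whether Theorem 3 survives inexact evaluation, and whether the same law holds for a single mixing trajectory.

## Appendix

### A. Proof of Lemma 1

*Proof:* Grouping the sum by pairs gives
$$\widehat{\mathcal L}_\pi(Q,O)=\frac1Z\sum_{x,a}O(x,a)\big[Q(x,a)-r(x,a)-\gamma\widehat P_{x,a}Q(\cdot,\pi(\cdot))\big].$$
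Every bracket vanishes at $\widehat Q^\pi$, which $\mathcal G_1$ realizes, so the minimax value is zero. Testing with indicators shows that every bracket vanishes at any minimizer. These equations have a unique solution. □

### B. Proof of Proposition 1

*Proof:* Let $\widehat T$ and $\widehat T_{\pi^*}$ be the empirical Bellman operators on state values. The policy improvement theorem gives $\widehat V^{\pi_{j+1}}\ge\widehat T\widehat V^{\pi_j}\ge\widehat T_{\pi^*}\widehat V^{\pi_j}$. After $L$ steps,
$$\widehat V^{\pi^*}-\widehat V^{\pi'}\le\gamma^L\|\widehat V^{\pi^*}-\widehat V^\pi\|\le\gamma^L\big(\Gamma(\pi)+\mathcal E(\pi^*)+\mathcal E(\pi)\big).$$
Replacing the two values on the left by true values costs at most $\mathcal E(\pi^*)+\mathcal E(\pi')$. □

### C. Preliminary Lemmas for Theorem 1

For a function $f$ on states, define two functions on pairs:
$$Df=|(\widehat P-P)f|,\qquad\operatorname{Var}f=Pf^2-(Pf)^2.$$
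A subscript $\pi$ restricts them to the pairs $(x,\pi(x))$. Let $G_\pi=(I-\gamma P_\pi)^{-1}$. This matrix is nonnegative, and its rows sum to $H$.

*Lemma A.1:* Suppose that $L\lambda\le1$. With probability at least $1-\delta$, in every epoch and at every pair,
$$DV^*\le\sqrt{\lambda\operatorname{Var}V^*}+\lambda\|V^*\|,\tag{2}$$
$$Df\le\sqrt{L\lambda\operatorname{Var}f}+L\lambda\|f\|+\lambda,\tag{3}$$
where $f=V^*-\widehat V^{\tilde\pi}$ and $\tilde\pi\in\{\pi^*,\pi,\pi'\}$.

*Proof:* For a fixed pair and a fixed $f$, Bernstein's inequality gives
$$\mathbb P\big(Df>\sqrt{\kappa\operatorname{Var}f}+\kappa\|f\|\big)\le2e^{-\kappa N/2}.\tag{4}$$
Taking $\kappa=\lambda$ handles (2).

For (3), fix an epoch and a pair $(x,a)$. Condition on the earlier batches and on the current samples at all states other than $x$. This fixes $\pi$. For any policy $\rho$, splitting the empirical trajectory at its first visit to $x$ gives
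$$\widehat V^\rho=u_\rho+t\,v_\rho,\qquad t=\widehat V^\rho(x)\in[0,H].$$
Here $u_\rho$ is the expected discounted reward before that visit, and $v_\rho\in[0,1]$ is the expected discount at that visit. The conditioning fixes both functions.

At states other than $x$, the empirical action values of $\rho$ are therefore fixed affine functions of $t$. Two distinct affine functions agree at most once. Hence $[0,H]$ splits into at most $Z^2$ points and intervals, on each of which all their comparisons are constant. There are at most $Z$ possible actions at $x$. So the greedy successor of $\rho$ lies in a fixed list of at most $Z^3$ policies. By induction, $\pi'$ lies in a fixed list of at most $Z^{3L}$ policies. Add $\pi$ and $\pi^*$ to this list.

Apply (4) with $\kappa=L\lambda$ to $V^*-u_\rho-tv_\rho$ for every listed $\rho$ and every multiple $t$ of $1/N$ in $[0,H]$. Rounding $t$ changes each of $Df$, $\sqrt{\operatorname{Var}f}$, and $\|f\|$ by at most $1/N$. This adds at most $3/N\le\lambda$ and gives (3). The total failure probability is at most
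$$EZ\big[2e^{-4\Lambda}+2(Z^{3L}+2)(HN+1)e^{-4L\Lambda}\big]\le\delta.\qquad\square$$

*Lemma A.2:* If $g\ge0$ and $f\ge\gamma P_\pi f-g$, then
$$\big\|G_\pi\sqrt{\operatorname{Var}_\pi f}\big\|\le\sqrt H\,\big(3\|f\|+\|G_\pi g\|\big).$$

*Proof:* Drop the subscript $\pi$. Put $F=\|f\|$, $h=f+F\in[0,2F]$, and $s=h-\gamma Ph+g\ge0$. Then
$$\begin{aligned}\operatorname{Var}f&\le Ph^2-(\gamma Ph)^2\\&=(\gamma Ph^2-h^2)+(1-\gamma)Ph^2+(h-\gamma Ph)(h+\gamma Ph)\\&\le(\gamma Ph^2-h^2)+4F^2/H+4Fs.\end{aligned}$$
Since $Gs=h+Gg$ and $4Fh-h^2\le4F^2$,
$$G\operatorname{Var}f\le-h^2+4F^2+4F(h+Gg)\le8F^2+4F\|Gg\|\le(3F+\|Gg\|)^2.$$
Jensen's inequality gives $G\sqrt{\operatorname{Var}f}\le\sqrt{H\,G\operatorname{Var}f}$, which finishes the proof. □

### D. Proof of Theorem 1

*Proof:* Work on the event of Lemma A.1. Fix $\tilde\pi\in\{\pi^*,\pi,\pi'\}$, and drop it from subscripts. Put $W=\widehat V^{\tilde\pi}$, $f=V^*-W$, and $\beta=\|GDW\|$. The identity $W-V^{\tilde\pi}=\gamma G(\widehat P-P)W$ gives
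$$\mathcal E(\tilde\pi)\le\beta,\qquad\|f\|\le\Gamma(\tilde\pi)+\beta.$$

Since $V^*\ge r+\gamma PV^*\ge\gamma PV^*$, Lemma A.2 applies to $V^*$ with $g=0$. With (2) and $\lambda H\le1$, it yields $\|GDV^*\|\le4\sigma$.

Subtracting $W=r+\gamma\widehat PW$ from $V^*\ge r+\gamma PV^*$ shows that $f\ge\gamma Pf-DW$. Lemma A.2 with $g=DW$, together with (3), yields
$$\|GDf\|\le\eta(3\|f\|+\beta)+\eta^2\|f\|+H\lambda\le\eta(4\|f\|+\beta)+\sigma.$$
Finally, $DW\le DV^*+Df$, so $\beta\le5\sigma+4\eta\Gamma(\tilde\pi)+5\eta\beta$. The claim follows from $5\eta\le1/2$. □

### E. Preliminaries for Theorems 2 and 3

We describe the examples by costs $1-r$. Let $U_j=H-\widehat V^{\pi_j}$, computed from the batch of iteration $j$. The *price* of an action in iteration $j$ is its cost plus $\gamma\widehat PU_j$. The policy $\pi_{j+1}$ takes the cheapest action. Deterministic transitions are estimated exactly. We let the algorithm continue beyond iteration $J-1$, which does not change $\pi_J$.

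Throughout, $p=(1-\gamma)/\gamma$. For $H\ge3$, we have $1/H\le p\le3/(2H)\le1/2$ and $\gamma^{2H}\ge1/16$.

A *stop of level* $\ell\in[0,H]$ costs $\ell/H$ and leads to an absorbing state with the same cost per step. Its price is always $\ell$.

Each example exhibits a state at which $V^*-V^{\pi_J}$ is large. We add one state whose only action leads there. Then $\|Q^*-Q^{\pi_J}\|$ is at least $\gamma$ times that gap.

We also use the reverse Chernoff bound of [18]. If $N\widehat p$ is binomial with parameters $N$ and $p$, where $p,t\in(0,1/2]$ and $t^2Np\ge3$, then
$$\mathbb P\big(\widehat p\ge(1+t)p\big)\ge e^{-9t^2Np}.\tag{5}$$

### F. Proof of Theorem 2

*Proof:* Let $\Lambda_0=\log(40H)$ and $M=\lceil\Lambda_0e^{192\Lambda_0}\rceil$. Both examples below have $O(HM)\le H^C$ pairs.

*Case 1: $N<64H\Lambda_0$.* One state offers a stop of level $H/8$ and free moves to $M$ other states. Each of these has one action of cost zero. With probability $p$, this action moves to an absorbing state of cost one, and otherwise it stays. Each of the $M$ states has true total cost $H/2$.

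In the last batch, each has estimated cost zero with probability $(1-p)^N\ge e^{-2pN}\ge e^{-192\Lambda_0}$, independently. So $\pi_J$ moves to one of them with probability at least $1-e^{-\Lambda_0}$. The gap is then $\gamma H/2-H/8\ge H/5$.

*Case 2: $N\ge64H\Lambda_0$.* Put
$$\xi=\sqrt{\frac{\Lambda_0}{Np}}\le\frac18,\qquad K=L\lceil H/L\rceil\le2H,$$
$$b=\frac H8,\qquad\alpha=\frac b4\min\Big\{\xi,\frac LH\Big\},\qquad\tau=\frac{\alpha}{32K}.$$
Define $d_0=0$ and $d_k=\gamma d_{k-1}-\tau+\alpha\mathbf 1\{L\mid k\}$ for $1\le k\le K$. Then $|d_k|\le b/2$ and
$$d_K\ge\gamma^K\alpha K/L-K\tau\ge\frac{\alpha H}{32L}.\tag{6}$$

The MDP contains a chain $x_0,\dots,x_K$. The state $x_0$ has only a stop of level $b$. For $k\ge1$, the state $x_k$ can *continue* to $x_{k-1}$ at cost $(1-\gamma)b$. Its other actions are as follows.

- If $L\nmid k$, it has a stop of level $b+d_k$.
- If $L\mid k$, it has free moves to $M$ states of its own, called arms. Put $s_k=(1+\xi)(b+d_k)$. An arm has one action, of cost $2s_k/(\gamma H)\le1$. With probability $p$, this action moves to an absorbing state of cost zero, and otherwise it stays.

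A move to an arm has true total cost $s_k$. If the empirical exit probability of the arm is $\widehat p$, its price is $2s_k/(1+\widehat p/p)$.

Let $j_0=J-K\ge1$, which is the first iteration of an epoch. We show by induction that, outside an event of small probability, $\pi_{j_0+k}$ does not continue at $x_k$ and
$$U_{j_0+k}(x_k)\ge b+d_k.$$
This is clear for $k=0$. If it holds for $k-1$, then continuing at $x_k$ has price at least $b+\gamma d_{k-1}$ in iteration $j_0+k-1$. If $L\nmid k$, the stop is strictly cheaper, and the claim follows.

Suppose that $L\mid k$. By (5), each arm has $\widehat p\ge(1+4\xi)p$ with probability at least $e^{-144\Lambda_0}$. Except with probability $e^{-\Lambda_0}$, some arm therefore has price at most
$$\frac{s_k}{1+2\xi}\le b+d_k-0.4\,b\xi<b+\gamma d_{k-1}.$$
So $\pi_{j_0+k}$ selects an arm. Iteration $j_0+k$ uses a new batch, which is independent of this selection. By the Chernoff bound, the selected arm now has $\widehat p\le(1+2\xi)p$, except with probability $e^{-\Lambda_0}$. Then $U_{j_0+k}(x_k)\ge s_k/(1+\xi)=b+d_k$.

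The total failure probability is at most $2Ke^{-\Lambda_0}\le0.1$. Outside this event, the true cost of $\pi_J$ at $x_K$ is $s_K\ge b+d_K$. Always continuing costs $b$. The theorem follows from (6) and $\xi\ge\sqrt{2H\Lambda_0/(3N)}$. □

### G. Preliminary Lemmas for Theorem 3

In this subsection and the next, $10\le L\le H/8192$ and $A=H/2$. Put $\omega=\gamma^{\lceil H\rceil}\in[1/4,1/2]$. We use two more deterministic actions.

- A *pass* to $u$ is a free move. Its price is $\gamma U_j(u)$.
- A *toll* to $u$ with fee $\phi\in(0,H/2]$ is a forced path of $\lceil H\rceil$ steps, each of cost $\phi(1-\gamma)/(1-\omega)\le1$. Its price is $\phi+\omega U_j(u)$.

Fix an epoch and number its iterations $1,\dots,L$, so that iteration $L+1$ uses a new batch. Call a state $u$

- *$(t,\ell)$-high* if $U_j(u)\ge\ell$ for $1\le j\le t$;
- *$t$-clear* if $U_j(u)=0$ for all $j\ge t$.

A *relay* is a state with a pass to its *parent* and a stop of positive level. The next two lemmas hold whatever $\pi_1$ does at the new states.

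*Lemma A.3 (Relay):* Suppose that the parent is $(t,\ell)$-high with $t\ge1$ and that the relay has level $\ell'<\gamma\ell$. Then the relay is $(t+1,\ell')$-high, and its $U_j$ equals $\ell'$ for $2\le j\le t+1$. If the parent of any relay is $t$-clear, that relay is $(t+1)$-clear.

*Proof:* In iteration 1, both prices are at least $\ell'$. In iterations $j\le t$, the stop is strictly cheaper, so $\pi_{j+1}$ takes it. If the parent is $t$-clear, the pass has price zero from iteration $t$ on and is taken from iteration $t+1$ on. □

Let $k_1$ be a state that is $(1,A)$-high and 2-clear. The *clock* driven by $k_1$ consists of relays $k_2,\dots,k_L$, where $k_t$ has parent $k_{t-1}$ and level $A_t=A\gamma^{2(t-1)}$. By Lemma A.3,
$$U_1(k_t)\ge A_t,\qquad U_j(k_t)=A_t\quad(2\le j\le t),\qquad U_j(k_t)=0\quad(j>t).\tag{7}$$

The next gadget converts a comparison into a delay. Take any state $u$, a threshold $0<\theta\le A/8$, and a time $3\le t\le L$. The *inverter* $I(u,\theta,t)$ has two states $g_1,g_2$. The state $g_1$ has a pass to $k_t$, and $g_2$ has a pass to $g_1$. Each $g_s$ also has a toll to $u$ with fee $\gamma^sA_t-\omega\theta\in[0.86A,A]$. The price of this toll is
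$$\gamma^sA_t+\omega\big(U_j(u)-\theta\big).\tag{8}$$
We call $g_2$ the output.

*Lemma A.4 (Inverter):* The output is always $(t,0.8A)$-high. Suppose also that $U_{t-1}(u)>\theta$.

1. If $U_t(u)>\theta$, the output is $(t+1)$-clear. We call the inverter *early*.
2. If $U_t(u)<\theta$ and $U_{t+1}(u)<\theta$, the output is $(t+2,0.8A)$-high. We call the inverter *late*.

*Proof:* From $g_2$, any policy either pays a fee or reaches $k_t$ in two steps. With (7), this gives the first assertion.

By (7) and (8), $\pi_t$ passes at $g_1$, so $U_t(g_1)=\gamma A_t$. In iteration $t$, the pass at $g_s$ therefore has price $\gamma^sA_t$ for $s=1,2$.

In case 1, $\pi_{t+1}$ passes at both states. Both costs are then zero, and they stay zero because the fees are positive.

In case 2, $\pi_{t+1}$ takes both tolls. Put $y=\omega(U_{t+1}(u)-\theta)<0$. In iteration $t+1$, the pass at $g_2$ has price $\gamma^2A_t+\gamma y$, and the toll has the smaller price $\gamma^2A_t+y$. So $\pi_{t+2}$ also takes the toll at $g_2$. □

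The last lemma measures the bias obtained by selecting cells according to their counts.

*Lemma A.5 (Selection):* Make $N$ independent draws. Each falls in each of $2m$ cells $f_1^\pm,\dots,f_m^\pm$ with probability $p/(2m)$, and otherwise in none. Assume that $n_0=Np/(2m)\ge2$. Let $X_f$ be the counts, $X$ their sum, and
$$\widehat w_f=\frac{X_f}{2mn_0+X}.$$
For each $i$, let $S$ contain $f_i^+$ if $\widehat w_{f_i^+}>1/(4m)$, and $f_i^-$ otherwise. Let $\widehat w'$ be an independent copy of $\widehat w$. With probability at least $1-8e^{-cm}$,
$$\widehat w(S)\ge\frac14+\frac1{32\sqrt{n_0}},\qquad\widehat w'(S)\le\frac14+\frac1{400\sqrt{n_0}}.$$

*Proof:* Put $\iota=1/100$ and $R=\iota m\sqrt{n_0}$. Let $X^\pm$ be the total counts of the two signs. By the Chernoff bound, both satisfy $|X^\pm-mn_0|\le R$, except with probability $4e^{-\iota^2m/3}$. On this event, the selection threshold $\vartheta=(2mn_0+X)/(4m)$ satisfies $|\vartheta-n_0|\le R/(2m)$. If $S^-$ denotes the selected minus cells, then
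$$X(S)-m\vartheta=\sum_i(X_{f_i^+}-\vartheta)_++\big(X(S^-)-|S^-|\vartheta\big).\tag{9}$$

For the first term, let $Y_i=X_{f_i^+}-n_0$ and $v=\mathbb EY_i^2\in[n_0/2,n_0]$. We have $\mathbb EY_i^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\sqrt v/2$, so $\mathbb E(Y_i)_+\ge\sqrt{n_0}/6$.

Multinomial counts are negatively associated [19]. Thus, the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get, for $s>0$,
$$\mathbb E\exp\Big(-s\sum_i(Y_i)_+\Big)\le\exp\big(-sm\sqrt{n_0}/6+s^2mn_0/2\big).$$
Hence $\sum_i(Y_i)_+\ge m\sqrt{n_0}/6-R$, except with probability $e^{-\iota^2m/2}$. The first term of (9) is then at least $m\sqrt{n_0}/6-3R/2$.

For the second term, condition on the plus counts and on $X^-$. This fixes $S$, and $X(S^-)$ is binomial with parameters $X^-$ and $|S^-|/m$. Since $X^-\le2mn_0$, Hoeffding's inequality gives $X(S^-)\ge|S^-|X^-/m-R$, except with probability $e^{-\iota^2m}$. The second term of (9) is then at least $-5R/2$. Therefore,
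$$\widehat w(S)-\frac14=\frac{X(S)-m\vartheta}{4m\vartheta}\ge\frac{1/6-4\iota}{4(1+\iota/2)\sqrt{n_0}}\ge\frac1{32\sqrt{n_0}}.$$

For the independent copy, $S$ and its complement are fixed sets of $m$ cells. Except with probability $2e^{-\iota^2m/3}$, the count of $S$ is at most $mn_0+R$ and that of its complement is at least $mn_0-R$. Then $\widehat w'(S)\le(mn_0+R)/(4mn_0)$, as claimed. □

### H. Proof of Theorem 3

*Proof:* Put $m=\min\{L-5,\lfloor Np/4\rfloor\}$ and $n_0=Np/(2m)\ge2$. If $m=L-5$, then $n_0\le2N/(HL)$. Otherwise, $n_0\le4$. With suitable constants in the hypotheses, we have $10\le L\le H/8192$ and
$$\sqrt{n_0}\le\frac{H}{4096L}.\tag{10}$$
Moreover, $m$ is large enough that Lemma A.5 fails with probability at most $1/(10E)$.

The MDP has one *stage* per epoch. A stage receives an input state $k_1$ that is $(1,A)$-high and 2-clear. We construct an output state $y$ such that
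$$U_{L+1}(y)\ge A,\qquad y\text{ is }(L+2)\text{-clear}.\tag{11}$$
Then $y$ is a valid input for the next epoch.

*Step 1: The stage.* Put $\ell_0=A/8$ and $w=1/(4m)$. The weights of Lemma A.5 take finitely many values. Choose $w'\in(w,1)$ so that none of these values lies in $(w,w']$. Then choose
$$0<\Delta_1<\dots<\Delta_m\le\frac{\ell_0}{100\sqrt{n_0}}\qquad\text{with}\qquad\sum_{h<i}\Delta_h<(w'-w)\Delta_i.\tag{12}$$
The stage consists of the clock driven by $k_1$ and the following parts.

- A state $z$ has one action, of cost $\ell_0/H$. It moves to each of $2m$ *leaves* $f_i^\pm$ with probability $p/(2m)$, and otherwise stays. This is the only random transition.
- For each $i\le m$, there is an inverter $I_i^-=I(z,\theta_i,i+2)$, where $\theta_i=\ell_0-w'\Delta_i$. If $o_i$ is its output, there is also an inverter $I_i^+=I(o_i,A/8,i+3)$.
- An inverter $I_i^\pm$ with time $t$ is followed by a line of $L-1-t\ge1$ relays. The first has the inverter's output as its parent, and each later one has the preceding relay. The $s$th relay has level $0.8A\gamma^{2s}$, except that the last has level $\ell_0$. This last relay is the leaf $f_i^\pm$.
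- The leaf $f_i^+$ has a third action, the *probe*. It is a toll to $k_i$ with fee $\ell_0-\Delta_i$.
- The state $y$ has a pass to $k_L$ and a toll to $z$ with fee $A-\omega\ell_0\big(\frac34-\frac1{64\sqrt{n_0}}\big)$.

Solving the empirical Bellman equation at $z$ gives
$$U_j(z)=\ell_0-\sum_f\widehat w_f\big(\ell_0-U_j(f)\big)\qquad(1\le j\le L),\tag{13}$$
where $\widehat w$ is as in Lemma A.5. For $j=L+1$, the same formula holds with the weights $\widehat w'$ of the new batch. Assume that the event of Lemma A.5 occurs.

*Step 2: The iterations read the batch.* By Lemmas A.3 and A.4, the parent of every leaf is $(L-2,0.7A)$-high, whatever the values at $z$. So no leaf passes under $\pi_2,\dots,\pi_{L-1}$.

By (7), the probe at $f_i^+$ is dearer than the stop in iterations $j\le i$ and cheaper afterward. The cost of this leaf therefore drops from $\ell_0$ to $\ell_0-\Delta_i$ in iteration $i+2$. By (13),
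$$U_j(z)=\ell_0-\sum_{i\le\min\{m,j-2\}}\widehat w_{f_i^+}\Delta_i\qquad(2\le j\le L-1).$$
Condition (12) now gives $U_{i+1}(z)>\theta_i$. There are two cases.

- If $\widehat w_{f_i^+}\le w$, then $U_{i+2}(z)>\theta_i$, so $I_i^-$ is early. Thus $o_i$ exceeds $A/8$ in iteration $i+2$ and is zero afterward. So $I_i^+$ is late.
- If $\widehat w_{f_i^+}>w$, then $\widehat w_{f_i^+}>w'$. Hence $U_{i+2}(z)$ and $U_{i+3}(z)$ are below $\theta_i$, and $I_i^-$ is late. Thus $o_i$ exceeds $A/8$ in iterations $i+2$ and $i+3$. So $I_i^+$ is early.

The leaves behind early inverters are therefore exactly the set $S$ of Lemma A.5.

*Step 3: The policy overfits.* By Lemma A.3, the parent of a leaf in $S$ is $(L-1)$-clear, and the parent of any other leaf is $(L,0.7A)$-high. Hence, under both $\pi_L$ and $\pi_{L+1}$, the leaves in $S$ have cost zero. The other leaves stop or probe, with cost in $[\ell_0-\Delta_m,\ell_0]$. By (13) and Lemma A.5,
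$$U_L(z)\le\ell_0\Big(\frac34-\frac1{32\sqrt{n_0}}\Big),$$
$$U_{L+1}(z)\ge\ell_0\Big(\frac34-\frac1{400\sqrt{n_0}}\Big)-\Delta_m\ge\ell_0\Big(\frac34-\frac1{64\sqrt{n_0}}\Big).$$
By (10), the toll at $y$ has price, in iteration $L$, at most
$$A-\frac{\omega\ell_0}{64\sqrt{n_0}}\le A\Big(1-\frac1{2048\sqrt{n_0}}\Big)\le A\Big(1-\frac{2L}H\Big)<\gamma A_L.$$
So $\pi_{L+1}$ takes the toll. The lower bound on $U_{L+1}(z)$ then gives $U_{L+1}(y)\ge A$. Since $k_L$ is $(L+1)$-clear and the fee is positive, $y$ is $(L+2)$-clear. This proves (11).

*Step 4: Joining the stages.* The first input is a relay of level $A$ whose parent is an absorbing state of cost zero. This is the designated state, and its first action is the stop. If $\pi_1$ takes the stop, this state is $(1,A)$-high and 2-clear. By a union bound, all $E$ stages succeed with probability at least $0.9$.

In the last stage, $\pi_J$ takes the toll at $y$ and stops or probes at the $m$ leaves outside $S$. Formula (13) holds in the true MDP with all weights equal to $1/(4m)$. So the true cost of $\pi_J$ at $z$ is at least $3\ell_0/4-\Delta_m$, and its true cost at $y$ is at least $A$. The optimal cost at $y$ is zero, attained by passing along all the clocks. Hence
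$$\|Q^*-Q^{\pi_J}\|\ge\gamma A\ge H/3.$$
Each stage has $O(L)$ tolls and $O(L^2)$ relays, so the MDP has $O(EHL)$ pairs. □

### I. Proof of Theorem 4

*Proof:* Put $t=L/H\le1$. The hypothesis gives $\eta\le t/64$, and $\gamma^L\le e^{-t}\le1-t/2$. On the event of Theorem 1, Proposition 1 yields, in every epoch,
$$\Gamma(\pi')\le(1-t/2)\Gamma(\pi)+40\sigma+\frac t8\big(\Gamma(\pi)+\Gamma(\pi')\big).$$
Rearranging gives $\Gamma(\pi')\le(1-t/4)\Gamma(\pi)+46\sigma$. Iterating from $\Gamma(\pi_1)\le H$, we obtain
$$\Gamma(\pi_J)\le He^{-EL/(4H)}+184\,\sigma H/L.\qquad\square$$

### J. Proof of Theorem 5

*Proof:* Part 1 follows from Theorem 4.

For part 2, suppose first that $E<H/L$. Take the first input of Appendix H and attach relays $k_2,\dots,k_J$ as in the clock. This MDP is deterministic. By Lemma A.3, the cost of $\pi_J$ at $k_J$ is $(H/2)\gamma^{2(J-1)}\ge H/32$, while the optimal cost is zero. For small $c_0$, this contradicts the assumed accuracy. So $E\ge H/L$.

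Let $c_1$ be the constant $c$ of Theorem 2. For $c_0<c_1$, that theorem forces
$$N\ge c_1^2\,\frac{H^5\log H}{L^2\varepsilon^2}.\tag{14}$$
In particular, $N\ge c_1^2c_0^{-4}H\log H$. Since $E\le H^2$, the lower bound on $N$ required in Theorem 3 holds when $c_0$ is small.

If $L\ge C\log(2E)$, Theorem 3 forces $N>cH^3/L$. Otherwise, $L\le3C\log H$, and (14) with $\varepsilon\le H$ already gives $N\ge cH^3/L$. Combining this with (14) proves part 2. All the MDPs used have at most $H^{C_0}$ pairs when $C_0$ is large. □
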